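\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\let\labelindent\relax
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sat}{\textbf{sat}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\idx}{\mathcal{I}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\bmu}{\boldsymbol{\mu}}

\title{\LARGE \bf
The Critical Coupling for Exact Equivalence of the Linear Threshold Model and its Nonlinear Opinion Dynamics Relaxation
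}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Linear Threshold Model (LTM) of complex contagion has a continuous relaxation based on Nonlinear Opinion Dynamics (NOD), with social coupling $\gamma$, self-reinforcement gain $k$, and no external input. For non-degenerate thresholds and small enough $\gamma$, the two models are known to produce the same cascade from every seed set. However, the known bound is only sufficient, and it can be too small by an arbitrarily large factor. We give a necessary and sufficient condition, valid for every LTM instance: equivalence holds exactly when $\gamma/k$ is at most a critical ratio given by a variational formula. The formula ranges over all seed sets, but we prove that when in-degrees are at most $d$, seed sets with at most $6d$ nodes determine the critical ratio to within a factor $d^2$, whatever the size of the network. For fixed $d$ and rational data, this yields a polynomial-time algorithm that certifies equivalence up to any fixed factor above $d^2$ from the critical ratio. For every $d\geq2$, we show that achieving any fixed factor below $d^2$ is NP-hard.
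\end{abstract}

\section{Introduction}

In the Linear Threshold Model (LTM), an agent adopts a behavior once the weighted influence of its active neighbors exceeds a threshold \cite{granovetter,watts,kempe}. Inactive agents exert no influence. An agent with a continuous state, by contrast, responds weakly to inputs below its threshold and passes that response on. It is natural to ask how much subthreshold signaling a network can carry before the discrete model predicts the wrong cascade.

Belaustegui, Sinhmar, Kong, Hein and Leonard \cite{source} recently provided a precise setting for this question. Using Nonlinear Opinion Dynamics (NOD) \cite{bizyaeva}, they associate a family of continuous relaxations with each LTM instance, parametrized by a social coupling $\gamma$ and a gain $k$. Their main theorem \cite[Thm.~2]{source} concerns weights $A$ and thresholds $\btau$ for which no activation pattern places an agent exactly at threshold. It shows that the two models agree on all seed sets whenever
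\begin{equation}\label{eq:old}
\gamma<\gamma^*:=\frac{\delta_{gap}^2}{\norm{\btau}_\infty\norm{A}_\infty^2},
\end{equation}
where $\delta_{gap}$ is the least positive amount by which an activation pattern falls short of a threshold. Those authors describe \eqref{eq:old} as conservative. To our knowledge it remains the best available bound.

Related questions have been studied for other continuous models. The model of Zhong and Leonard \cite{zhong} approaches the LTM in the limit of an infinitely steep sigmoid. For bistable units, Keener \cite{keener} showed that weak coupling blocks propagation along a chain, and MacKay and Sepulchre \cite{mackay} estimated the coupling up to which stationary patterns persist in general networks. Wunderling et al.\ \cite{wunderling} found numerically that indirect paths lower the coupling needed for a tipping cascade. Our characterization of equivalence uses the classical method of supersolutions for monotone systems \cite{hirsch}, and the resulting formula is of the nonlinear Collatz--Wielandt type that Il'yasov \cite{ilyasov} used to locate saddle-node bifurcations. These tools treat one stationary pattern at a time. Equivalence with the LTM involves exponentially many patterns, and most of our work lies in reducing them to those generated by a few seeds.

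The contributions of this paper are the following.
\begin{enumerate}[label=\roman*)]
\item For every LTM instance, degenerate or not, we characterize the cascade set of every relaxation. Equivalence holds if and only if $\gamma/k\leq\eps_c^2$, where $\eps_c$ is given by \eqref{eq:formula} and \eqref{eq:epsc} (Theorem~\ref{thm:exact}).
\item We give an explicit sufficient condition that uses the same three quantities as \eqref{eq:old} and contains it. When $\delta_{gap}<\norm{\btau}_\infty\leq\norm{A}_\infty/2$, no condition in those quantities is better (Theorem~\ref{thm:three}).
\item If in-degrees are at most $d$, seed sets of size at most $6d$ determine $\eps_c$ to within a factor $d$ (Theorem~\ref{thm:small}). Neither this factor nor the linear order of the seed size can be improved (Theorem~\ref{thm:hard}).
\item For fixed $d\geq2$ and rational data, the critical ratio $\eps_c^2$ can be approximated in polynomial time within any fixed factor above $d^2$, and approximating it within any fixed factor below $d^2$ is NP-hard (Theorems~\ref{thm:alg} and~\ref{thm:hard}).
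\end{enumerate}

Section~\ref{sec:notation} fixes notation, and Sections~\ref{sec:LTM} and~\ref{sec:NOD} describe the two models. We derive the critical coupling in Section~\ref{sec:exact}, reduce it to small seed sets in Section~\ref{sec:small}, and study its computation in Section~\ref{sec:compute}. Section~\ref{sec:conclusion} closes the paper.

\section{Notation}\label{sec:notation}
\textbf{Sets:} We write $[n]:=\{1,\dots,n\}$, $\R_\geq:=[0,\infty)$ and $\R_>:=(0,\infty)$. A minimum over the empty set is $\infty$.
\textbf{Vectors and matrices:} $\ones_C$ is the indicator vector of $C\subseteq[n]$, and vector inequalities hold entry by entry. The norm $\norm{\cdot}_\infty$ is the largest absolute entry of a vector, or the largest absolute row sum of a matrix.
\textbf{Functions and operations:} $\Ind$ denotes an indicator, $\odot$ the entry-wise product, and $x_+:=\max(x,0)$. The map $\sat$ clips each entry of a vector to $[0,1]$.

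\section{The Linear Threshold Model}\label{sec:LTM}
We follow the conventions of \cite{source}. An \textit{instance} is a pair $(A,\btau)\in\R_\geq^{n\times n}\times\R_>^n$ in which $A$ has zero diagonal. There is an edge $j\to i$ when $A_{ij}>0$. We write $\Nb_i:=\{j\mid A_{ij}>0\}$ and call $|\Nb_i|$ the in-degree of $i$. No connectivity is assumed. From a seed set $\idx\subseteq[n]$, the state starts at $\bzeta(0)=\ones_\idx$ and evolves by
\begin{equation}
\zeta_i(t+1)=\max\{\zeta_i(t),\ \Ind((A\bzeta(t))_i>\tau_i)\}.
\end{equation}
The cascade set $C_{LTM}(\idx)$ consists of the nodes whose state is eventually $1$.

\begin{definition}
A set $C\subseteq[n]$ is \textbf{closed} if $(A\ones_C)_i\leq\tau_i$ for all $i\notin C$.
\end{definition}

Closed sets are the fixed points of the LTM, and their complements correspond to the cohesive sets of \cite{morris,acemoglu}. By induction on time, a cascade seeded inside a closed set stays inside it. Hence $C_{LTM}(\idx)$ is the smallest closed set containing $\idx$. Whenever a closed set $C$ is fixed, we write $u_i:=(A\ones_C)_i$.

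\section{The NOD Relaxation}\label{sec:NOD}
\subsection{Model Definition and Effective Coupling}
\begin{definition}[\cite{source}]
A \textbf{relaxation} of $(A,\btau)$ is the system on $[0,1]^n$ given by $\dot\bz=-\bz+\Phi(\bz)$, where
\begin{equation}\label{eq:NOD}
\Phi(\bz):=\sat(\bmu\odot\bz+k\,\bz\odot\bz+\gamma A\bz),
\end{equation}
with $k\geq1$, $\gamma>0$, and $\mu_i=1-2\sqrt{\gamma k\tau_i}>0$ for all $i$. The cascade set $C_{NOD}(\idx)$ consists of the nodes with $z_i(t)\to1$ when $\bz(0)=\ones_\idx$. The relaxation is \textbf{equivalent} to the LTM if $C_{NOD}(\idx)=C_{LTM}(\idx)$ for all $\idx\subseteq[n]$.
\end{definition}

We set
$$\eps:=\sqrt{\gamma/k},\qquad s_i:=\sqrt{\tau_i},$$
and call $\eps$ the \textit{level} of the relaxation. Then $\mu_i=1-2k\eps s_i$ and $\gamma=k\eps^2$, so the levels that occur are exactly those with $0<\eps<1/(2\sqrt{\norm{\btau}_\infty})$. If $z_i=\eps x_i$, the $i$th argument of $\sat$ in \eqref{eq:NOD} equals
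\begin{equation}\label{eq:identity}
z_i+k\eps^2\left[(A\bz)_i-x_i(2s_i-x_i)\right].
\end{equation}
The inverse of $x\mapsto x(2s_i-x)$ on $[0,s_i]$ is
\begin{equation}
h_i(y):=s_i-\sqrt{\tau_i-y},\qquad y\in[0,\tau_i].
\end{equation}
Thus $\eps h_i(y)$ is the resting opinion of an agent whose social input $y$ is at most its threshold. The function $h_i$ is continuous and strictly increasing, with $h_i(0)=0$ and $h_i(y)\geq y/(2s_i)$.

\subsection{Dynamical Properties of Seeded Trajectories}
The next statement is a standard consequence of monotonicity \cite{hirsch}. We include a proof because $\sat$ is not differentiable.

\begin{proposition}\label{prop:monotone}
In any relaxation, the trajectory from $\ones_\idx$ is non-decreasing and converges to a fixed point $\bar\bz$ of $\Phi$. If $\bw\in[0,1]^n$ satisfies $\ones_\idx\leq\bw$ and $\Phi(\bw)\leq\bw$, then $\bar\bz\leq\bw$.
\end{proposition}
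\begin{proof}
The map $\Phi$ is Lipschitz and order preserving on $[0,1]^n$. Each trajectory is the limit of the Picard iterates of
$$\bz(t)=e^{-t}\bz(0)+\int_0^te^{r-t}\Phi(\bz(r))\,dr,$$
started from the constant function $\bz(0)$. Induction on the iterates gives three facts. Ordered initial states have ordered trajectories. If $\bz(0)\leq\bw$ and $\Phi(\bw)\leq\bw$, then $\bz(t)\leq\bw$. If $\Phi(\bz(0))\geq\bz(0)$, then $\bz(t)\geq\bz(0)$.

Since $\mu_i+k>1$, the third fact applies to $\bz(0)=\ones_\idx$. The first then gives $\bz(t+r)\geq\bz(t)$ for all $r\geq0$. A bounded monotone trajectory converges, and its limit is an equilibrium. The second fact gives the bound on $\bar\bz$.
\end{proof}

\section{The Critical Coupling for Exact Equivalence}\label{sec:exact}
\subsection{A Necessary and Sufficient Condition}
A closed set stops the continuous cascade if the agents outside it can absorb one another's subthreshold signals. The following definition expresses this.

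\begin{definition}
Let $C$ be closed and $\eps\geq0$. A \textbf{barrier} for $C$ at level $\eps$ is a vector $\bx$ that vanishes on $C$ and satisfies, for all $i\notin C$, both $0\leq x_i\leq s_i$ and
\begin{equation}\label{eq:barrier}
y_i:=u_i+\eps(A\bx)_i\leq x_i(2s_i-x_i).
\end{equation}
We denote by $\eps(C)\in[0,\infty]$ the supremum of the levels at which $C$ has a barrier.
\end{definition}

For $x_i\in[0,s_i]$, condition \eqref{eq:barrier} says that $y_i\leq\tau_i$ and $h_i(y_i)\leq x_i$. Every closed set has a barrier at level $0$, and a barrier remains one at all lower levels. By compactness, a barrier at a finite level $\eps$ exists if and only if $\eps\leq\eps(C)$. Solving \eqref{eq:barrier} for $\eps$ gives
\begin{equation}\label{eq:formula}
\eps(C)=\sup_{\bx}\ \min_{\substack{i\notin C\\(A\bx)_i>0}}\frac{x_i(2s_i-x_i)-u_i}{(A\bx)_i},
\end{equation}
where $\bx$ vanishes on $C$ and $h_i(u_i)\leq x_i\leq s_i$ elsewhere. The \textit{critical level} of the instance is
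\begin{equation}\label{eq:epsc}
\eps_c:=\min\{\eps(C)\mid C\text{ closed}\}.
\end{equation}
These quantities depend only on $(A,\btau)$, and they may exceed the level of every relaxation.

\begin{theorem}\label{thm:exact}
Consider any relaxation of any LTM instance, and let $\eps=\sqrt{\gamma/k}$. For every $\idx\subseteq[n]$, the set $C_{NOD}(\idx)$ is the smallest closed set $C\supseteq\idx$ with $\eps\leq\eps(C)$. In particular,
$$C_{NOD}(\idx)=C_{LTM}(\idx)\iff\eps\leq\eps(C_{LTM}(\idx)),$$
and the relaxation is equivalent to the LTM if and only if $\gamma\leq k\eps_c^2$.
\end{theorem}
\begin{proof}
Let $\bar\bz$ be the limit in Proposition~\ref{prop:monotone}. Put $C:=C_{NOD}(\idx)\supseteq\idx$, and write $\bar\bz=\ones_C+\eps\bx$, where $\bx\geq0$ vanishes on $C$. For $i\notin C$ we have $\Phi_i(\bar\bz)=\bar z_i<1$, so no clipping occurs, and \eqref{eq:identity} gives
$$u_i+\eps(A\bx)_i=x_i(2s_i-x_i)\leq\tau_i.$$
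Hence $C$ is closed. Replacing every $x_i$ by $\min(x_i,s_i)$ cannot increase the left side of the equality or decrease its right side. This produces a barrier, so $\eps\leq\eps(C)$.

Now let $C'\supseteq\idx$ be closed, with a barrier $\bx'$ at level $\eps$. Put $\bw:=\ones_{C'}+\eps\bx'$. For $i\notin C'$ we have $w_i\leq\eps s_i<1/2$, and $\Phi_i(\bw)\leq w_i$ by \eqref{eq:identity} and \eqref{eq:barrier}. For $i\in C'$ we have $\Phi_i(\bw)\leq1=w_i$. Proposition~\ref{prop:monotone} gives $\bar\bz\leq\bw$, and so $C\subseteq C'$.

The remaining claims follow because $C_{LTM}(\idx)$ is the smallest closed set containing $\idx$, and every closed set is its own LTM cascade set.
\end{proof}

Thus the cascade sets depend on $\gamma$ and $k$ only through their ratio, and once equivalence is lost it does not return at a larger ratio. We next identify the thresholds for which it is lost at every level.

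\begin{proposition}\label{prop:ties}
Let $C$ be closed. Let $R$ be the set of nodes outside $C$ that are reachable from $C$, and put $r_i:=\sum_{j\in R}A_{ij}s_j$. Then
\begin{equation}\label{eq:lower}
\eps(C)\geq\min_{i\in R,\ r_i>0}\frac{\tau_i-u_i}{r_i},
\end{equation}
and $\eps(C)=0$ if and only if this minimum is $0$. If the minimum is finite, there is an edge $j\to i$ within $R$ with $u_j>0$, and $\eps(C)\leq2s_j\tau_i/(A_{ij}u_j)$.
\end{proposition}
\begin{proof}
Take $x_i=s_i$ on $R$ and $x_i=0$ elsewhere. Nodes outside $C\cup R$ have no in-neighbor in $C\cup R$, so they satisfy \eqref{eq:barrier}. On $R$, condition \eqref{eq:barrier} reads $u_i+\eps r_i\leq\tau_i$. This proves \eqref{eq:lower}.

A barrier at a positive level is positive on $R$, by induction on the distance from $C$. It therefore cannot exist if some $i\in R$ has $u_i=\tau_i$ and $r_i>0$.

Finally, suppose the minimum is finite, so that $R$ contains an edge. If all of $R$ is at distance one from $C$, any such edge $j\to i$ has $u_j>0$. Otherwise, take the second edge of a shortest path from $C$ to a node at distance two. Every barrier satisfies $\tau_i\geq\eps A_{ij}x_j\geq\eps A_{ij}u_j/(2s_j)$.
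\end{proof}

On a strongly connected graph, it follows that an equivalent relaxation exists if and only if no closed set leaves an inactive node exactly at threshold while that node has an inactive in-neighbor. This is the exact form of the non-degeneracy hypothesis in \cite{source}.

\subsection{The Best Bound in Terms of the Gap and the Norms}
We now determine how far the three quantities in \eqref{eq:old} can take us. For $0<\delta\leq T$ and $a>0$, let $\mathcal K(\delta,T,a)$ be the class of instances with $\norm{\btau}_\infty=T$, $\norm{A}_\infty=a$, and $(A\bzeta)_i\notin(\tau_i-\delta,\tau_i]$ for all $i$ and all $\bzeta\in\{0,1\}^n$.

\begin{theorem}\label{thm:three}
Let $0<\eps<1/(2\sqrt T)$. Suppose some $X\in[0,\sqrt T]$ satisfies
\begin{equation}\label{eq:three}
(\sqrt\tau-X)_+^2+\eps X(a-\tau+\delta)\leq\delta
\end{equation}
for both $\tau=\delta$ and $\tau=T$. Then every instance in $\mathcal K(\delta,T,a)$ has $\eps\leq\eps_c$. Conversely, if $\delta<T\leq a/2$ and no such $X$ exists, then some strongly connected instance in $\mathcal K(\delta,T,a)$ with $\delta_{gap}=\delta$ has $\eps>\eps_c$.
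\end{theorem}
\begin{proof}
The left side of \eqref{eq:three} is convex in $\tau$, since its derivative $(1-X/\sqrt\tau)_+-\eps X$ is non-decreasing. So \eqref{eq:three} holds on all of $[\delta,T]$. This interval contains every $\tau_i$, as we see by taking $\bzeta=0$. Let $C$ be closed, and set $x_i=\min(X,s_i)$ outside $C$. For $i\notin C$ we have $u_i\leq\tau_i-\delta$. Since $\eps X<1$,
\begin{align*}
u_i+\eps(A\bx)_i&\leq u_i+\eps X(a-u_i)\\
&\leq\tau_i-\delta+\eps X(a-\tau_i+\delta)\\
&\leq\tau_i-(s_i-X)_+^2=x_i(2s_i-x_i).
\end{align*}
Thus $\bx$ is a barrier.

For the converse, put $Y_\tau(X):=\tau-\delta+\eps X(a-\tau+\delta)$ and $X_0:=0$. As long as $Y_\tau(X_{\ell-1})\leq\tau$ for both $\tau\in\{\delta,T\}$, define
$$X_\ell:=\max_{\tau\in\{\delta,T\}}\left(\sqrt\tau-\sqrt{\tau-Y_\tau(X_{\ell-1})}\right),$$
and let $\tau_\ell$ be a maximizer. Note that $\tau_1=T$. The sequence $X_\ell$ is non-decreasing and bounded by $\sqrt T$. If it were infinite, its limit would satisfy \eqref{eq:three}. So there are $m\geq2$ and $\tau_m\in\{\delta,T\}$ with $Y_{\tau_m}(X_{m-1})>\tau_m$.

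Take nodes $0,\dots,m$ with thresholds $\tau_0:=T,\tau_1,\dots,\tau_m$. Set $A_{0m}=a$, set $A_{\ell0}=\tau_\ell-\delta$ for $\ell\geq1$, and set $A_{\ell,\ell-1}=a-\tau_\ell+\delta$ for $\ell\geq2$. All other weights are zero. The graph contains the cycle $0\to1\to\dots\to m\to0$. Every input to node $\ell$ equals $0$, equals $\tau_\ell-\delta$, or exceeds $T$. Hence the instance lies in $\mathcal K(\delta,T,a)$, it has $\delta_{gap}=\delta$, and $\{0\}$ is closed. By induction, a barrier for $\{0\}$ at level $\eps$ would have $x_\ell\geq X_\ell$ for $\ell<m$. This gives $y_m>\tau_m$, a contradiction.
\end{proof}

Take $\delta=\delta_{gap}$. The choice $X=\sqrt T$ in \eqref{eq:three} gives $\gamma\leq k\gamma^*$, which recovers \eqref{eq:old} together with a factor $k$ that is already implicit in the proof in \cite{source}. When $\delta<T\leq a/2$, condition \eqref{eq:three} forces $X\geq\sqrt T-\sqrt\delta$ and $\eps aX\leq\delta$, so that $\gamma\leq k\gamma^*(1-\sqrt{\delta/T})^{-2}$. For small $\delta/T$, then, no bound in these three quantities can be much larger than $k\gamma^*$.

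On a particular network, such bounds can be far from the truth. Consider a directed cycle with unit thresholds and weights $1-\delta$. Then $\gamma^*=\delta^2/(1-\delta)^2$ tends to $0$ with $\delta$. Yet $\ones_{[n]\setminus C}$ is a barrier at level $1$ for every $C$, so all relaxations are equivalent to the LTM. A substantially better bound has to use the structure of the network.

\section{Small Seed Sets Certify Equivalence}\label{sec:small}
The minimum in \eqref{eq:epsc} may range over $2^n$ sets. Define its restriction to small seed sets by
$$\eps^{(K)}:=\min\{\eps(C_{LTM}(\idx))\mid|\idx|\leq K\}.$$
We show that $\eps^{(6d)}$ is within a factor $d$ of $\eps_c$ when in-degrees are at most $d$.

The idea is to trace a failure of equivalence backwards along a single walk, always following the strongest inactive in-neighbor. Multiplying the level by $d$ compensates for the inactive neighbors that are ignored. The walk may still be fed by arbitrarily many active nodes. Discarding some of them is delicate, because $h_i$ has unbounded slope and can amplify the resulting error. We control this error with a cross-ratio. For $0\leq w<v\leq W$, let
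$$\sigma(w,v,W):=\sqrt{\frac wv\cdot\frac{W-v}{W-w}}\ \in[0,1).$$
This quantity is non-increasing in $v$. Part (a) below is a case of the classical fact that maps with negative Schwarzian derivative expand cross-ratios \cite{demelo}. Part (b) shows that each active node that is retained makes a fixed amount of progress.

\begin{lemma}\label{lem:cross}
Let $0\leq w<v\leq W$ and $\sigma:=\sigma(w,v,W)$.
\begin{enumerate}[label=(\alph*)]
\item If $W\leq\tau_j$ and $g=c\,h_j$ with $c>0$, then $\sigma(g(w),g(v),g(W))\geq\sigma$.
\item Let $q\in(0,1]$, $u\geq qv$, and $v':=u+(1-q)v$. If $u+w<v'$, then $\sigma(u+w,v',u+W)\geq\sigma+q/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Scaling all three arguments leaves $\sigma$ unchanged, so take $c=1$. Write $s=s_j$, and let $x_1<x_2\leq x_3\leq s$ be the images of $w,v,W$ under $h_j$. From the identity $x(2s-x)-x'(2s-x')=(x-x')(2s-x-x')$ we obtain
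$$\sigma^2=\sigma(x_1,x_2,x_3)^2\cdot\frac{1-x_3/(2s-x_2)}{1-x_3/(2s-x_1)}.$$
The last fraction lies in $[0,1]$.

(b) Put $\rho:=w/v$ and $\kappa:=(W-v)/(W-w)$, so that $\sigma=\sqrt{\rho\kappa}\leq\sqrt\rho$. Let $\rho',\kappa'$ be the corresponding ratios for the new triple. Since $w<(1-q)v$, the number $r:=q/(1-\rho)$ lies in $(0,1)$. Since $v'\geq v$,
$$1-\rho'=\frac{(1-q)v-w}{v'}\leq1-q-\rho,$$
which says $\rho'\geq(1-r)\rho+r$. Also,
$$\kappa'=\kappa+\frac{qv}{W-w}=\kappa+r\,\frac{v-w}{W-w}=(1-r)\kappa+r.$$
The Cauchy--Schwarz inequality gives $\sqrt{\rho'\kappa'}\geq(1-r)\sigma+r$. The increase is therefore at least
$$r(1-\sigma)\geq q\,\frac{1-\sqrt\rho}{1-\rho}=\frac q{1+\sqrt\rho}\geq\frac q2.$$
\end{proof}

\begin{theorem}\label{thm:small}
If all in-degrees of an LTM instance are at most $d$, where $d\geq1$, then
$$\eps_c\leq\eps^{(6d)}\leq d\,\eps_c.$$
Consequently, if a relaxation with parameters $(\gamma,k)$ has the same cascade sets as the LTM for all seed sets of size at most $6d$, then every relaxation with $\gamma'/k'\leq\gamma/(d^2k)$ is equivalent to the LTM.
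\end{theorem}
\begin{proof}
The first inequality is immediate, and the last sentence follows from the second inequality and Theorem~\ref{thm:exact}. If the second inequality fails, there are a closed set $C$ and a finite $\eps>\eps(C)$ with $d\eps\leq\eps^{(6d)}$. We derive a contradiction in three steps.

\textit{Step 1: a walk that ends above threshold.} For $i\notin C$, set $y_i^{(0)}:=u_i$ and
$$y_i^{(m+1)}:=u_i+\eps\sum_{j\notin C}A_{ij}h_j(y_j^{(m)}),$$
for as long as $y_j^{(m)}\leq\tau_j$ for all $j\notin C$. The iterates are non-decreasing. If they were defined for all $m$, then $x_i=\lim_mh_i(y_i^{(m)})$ would define a barrier at level $\eps$. So there is a first $m$ at which $y_i^{(m)}>\tau_i$ for some $i\notin C$.

Start from this pair $(i,m)$. While the current pair has $y_i^{(m)}>u_i$, move to $(j,m-1)$, where $j\notin C$ maximizes $A_{ij}h_j(y_j^{(m-1)})$. This maximum is positive, and the process stops at the latest when $m=0$. List the nodes visited in reverse order as $i_0,\dots,i_t$, allowing repetitions, and let $v_0,\dots,v_t>0$ be the corresponding values of $y$. Put
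$$p_\ell:=|\Nb_{i_\ell}\cap C|,\qquad g_\ell:=d\eps A_{i_\ell i_{\ell-1}}h_{i_{\ell-1}}.$$
Then $v_0=u_{i_0}$, $v_\ell\leq\tau_{i_\ell}$ for $\ell<t$, and $v_t>\tau_{i_t}$. Node $i_\ell$ has at most $d-p_\ell$ in-neighbors outside $C$, so for $\ell\geq1$,
\begin{equation}\label{eq:walk}
v_\ell\leq u_{i_\ell}+(1-p_\ell/d)\,g_\ell(v_{\ell-1}).
\end{equation}

\textit{Step 2: few seeds keep the walk within its thresholds.} For $J\subseteq\{0,\dots,t\}$, write $p(J):=\sum_{\ell\in J}p_\ell$. Define $w_0^J:=\Ind(0\in J)u_{i_0}$ and
$$w_\ell^J:=\Ind(\ell\in J)\,u_{i_\ell}+g_\ell(w_{\ell-1}^J).$$
We claim that if $p(J)\leq6d$, then all these numbers are defined and
\begin{equation}\label{eq:safe}
w_\ell^J\leq\tau_{i_\ell}\qquad(0\leq\ell\leq t).
\end{equation}
The seed set $\idx:=\bigcup_{\ell\in J}(\Nb_{i_\ell}\cap C)$ has at most $6d$ nodes. Hence $C':=C_{LTM}(\idx)$ has a barrier $\bx'$ at level $d\eps$. Since $C'\subseteq C$, the walk avoids $C'$. For $i\notin C'$, the input $y_i':=(A\ones_{C'})_i+d\eps(A\bx')_i$ satisfies $y_i'\leq\tau_i$ and $h_i(y_i')\leq x_i'$. Therefore $y'_{i_0}\geq w_0^J$ and
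$$y'_{i_\ell}\geq\Ind(\ell\in J)\,u_{i_\ell}+g_\ell(y'_{i_{\ell-1}}).$$
By induction $w_\ell^J\leq y'_{i_\ell}$, which proves the claim.

\textit{Step 3: few seeds keep pace with the walk.} Call an index $b$ \textit{covered} if some $J\subseteq\{0,\dots,b\}$ has $p(J)\leq3d$ and $w_b^J\geq v_b$. The index $0$ is covered, by $J=\{0\}$. The index $t$ is not, by \eqref{eq:safe}. Let $b<t$ be the largest covered index, and fix a corresponding $J$.

Call $\ell\geq1$ \textit{essential} if $v_\ell>g_\ell(v_{\ell-1})$. By \eqref{eq:walk}, an essential index satisfies
\begin{equation}\label{eq:essential}
u_{i_\ell}>(p_\ell/d)\,g_\ell(v_{\ell-1}).
\end{equation}
In particular $u_{i_\ell}>0$, so $p_\ell\geq1$. Let $E_\ell$ be the set of essential indices in $\{b+1,\dots,\ell\}$. Put $w_\ell:=w_\ell^{E_\ell}$ and $W_\ell:=w_\ell^{J\cup E_\ell}$. We show by induction on $\ell=b,\dots,t$ that these are defined and that
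\begin{equation}\label{eq:induct}
w_\ell<v_\ell\leq W_\ell,\qquad\sigma(w_\ell,v_\ell,W_\ell)\geq\frac{p(E_\ell)}{2d}.
\end{equation}
For $\ell=b$ this holds because $E_b=\emptyset$ and $w_b=0$.

Suppose \eqref{eq:induct} holds at $\ell-1$. Since $\sigma<1$, we have $p(E_{\ell-1})<2d$. Thus $p(E_\ell)<3d$ and $p(J\cup E_\ell)<6d$, so $w_\ell$ and $W_\ell$ are defined by Step~2. Moreover $w_\ell<v_\ell$, because $\ell$ is not covered. Let $\tilde w<\tilde v\leq\tilde W$ be the images of $w_{\ell-1},v_{\ell-1},W_{\ell-1}$ under $g_\ell$. Lemma~\ref{lem:cross}(a) gives $\sigma(\tilde w,\tilde v,\tilde W)\geq p(E_{\ell-1})/(2d)$.

If $\ell$ is not essential, then $E_\ell=E_{\ell-1}$ and
$$\tilde w=w_\ell<v_\ell\leq\tilde v\leq\tilde W=W_\ell.$$
So \eqref{eq:induct} holds, since $\sigma$ is non-increasing in its second argument.

If $\ell$ is essential, put $u:=u_{i_\ell}$, $q:=p_\ell/d$ and $v':=u+(1-q)\tilde v$. By \eqref{eq:walk},
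$$u+\tilde w=w_\ell<v_\ell\leq v'\leq u+\tilde W=W_\ell.$$
By \eqref{eq:essential}, Lemma~\ref{lem:cross}(b) applies and yields
\begin{align*}
\sigma(w_\ell,v_\ell,W_\ell)&\geq\sigma(w_\ell,v',W_\ell)\\
&\geq\frac{p(E_{\ell-1})}{2d}+\frac{p_\ell}{2d}=\frac{p(E_\ell)}{2d}.
\end{align*}

This completes the induction. At $\ell=t$, \eqref{eq:induct} and \eqref{eq:safe} give $v_t\leq W_t\leq\tau_{i_t}$, contradicting Step~1.
\end{proof}

Neither constant in Theorem~\ref{thm:small} depends on the number of agents, the weights, the thresholds, or the gap.

\section{Computing the Critical Coupling}\label{sec:compute}
In this section, weights and thresholds are rational and written in binary. A \textit{$c$-approximation} of $\eps_c$ is a value $\hat\eps$, rational or infinite, with $\hat\eps\leq\eps_c\leq c\,\hat\eps$. It certifies equivalence for all relaxations with $\gamma/k\leq\hat\eps^2$, and this bound is within a factor $c^2$ of the critical ratio.

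\subsection{A Polynomial-Time Certificate}
\begin{theorem}\label{thm:alg}
Fix $d\geq1$. Given an instance with in-degrees at most $d$ and a rational $\eta\in(0,1]$, a $(1+\eta)d$-approximation of $\eps_c$ can be computed in time polynomial in the input length and $1/\eta$.
\end{theorem}
\begin{proof}
Let $\lambda:=1+1/\lceil3/\eta\rceil$, so that $\lambda^2\leq1+\eta$. There are $O(n^{6d})$ sets $C=C_{LTM}(\idx)$ with $|\idx|\leq6d$. It suffices to compute, for each of them, a value $e(C)$ with $e(C)\leq\eps(C)\leq\lambda^2e(C)$. By Theorem~\ref{thm:small}, we may then return $\hat\eps:=\min_Ce(C)/d$.

Proposition~\ref{prop:ties} detects the cases $\eps(C)\in\{0,\infty\}$ in polynomial time. In all other cases it gives $2^{-P}\leq\eps(C)\leq2^P$, where $P$ is polynomial in the input length.

For a power $\eps$ of $\lambda$ in $[2^{-P-2},2^{P+2}]$, run the following test. Start from $\bx=0$. In each round, compute $y_i=u_i+\eps(A\bx)_i$ for all $i\notin C$, and reject if some $y_i>\tau_i$. Otherwise, replace each such $x_i$ by the largest element of $\{0\}\cup\{\lambda^m\mid m\in\mathbb Z\}$ that is at most $h_i(y_i)$. Accept if $\bx$ did not change.

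The iterates are non-decreasing, and they stay below every barrier at level $\eps$. So rejection implies $\eps>\eps(C)$. On acceptance, the vector with entries $h_i(y_i)$ outside $C$ is at most $\lambda\bx$, and is therefore a barrier at level $\eps/\lambda$.

A coordinate that ever becomes positive does so within $n$ rounds. Since $h_i(y)\geq y/(2s_i)$ and rounding loses at most a factor $2$, all positive values of $x_i$ lie in $[2^{-P'},s_i]$, with $P'$ polynomial in the input length. Each coordinate therefore takes polynomially many values, each of polynomial length, and the test stops after polynomially many rounds. The rounding needs only rational arithmetic, because for $\xi\geq0$ the inequality $\xi\leq h_i(y)$ holds exactly when $\xi^2\leq\tau_i$ and $4\tau_i\xi^2\leq(y+\xi^2)^2$.

Among the polynomially many powers of $\lambda$ in the stated range, the smallest is accepted and the largest is rejected. So we find an accepted $\eps$ for which $\lambda\eps$ is rejected, and we set $e(C):=\eps/\lambda$.
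\end{proof}

\subsection{Matching Lower Bounds}
The factor $d$ has a dynamical cause: a $d$-ary tree of inactive agents can add up the signals of $d^L$ seeds in $L$ steps. We combine such a tree with a mechanism that restricts which seeds can be active together. Write $\alpha(H)$ for the independence number of a graph $H$.

Let $d\geq2$ and $L\geq5$, and let $H$ have $N=d^L$ vertices and $M$ edges. Put $\omega:=2^{-L}/(8N)$ and $D:=\lceil\log_2(N/\omega)\rceil$. The instance $\mathcal G(H)$ has unit thresholds and the following nodes and weights.
\begin{itemize}
\item There is one \textit{selector} for each vertex of $H$.
\item There is a complete $d$-ary \textit{tree} of height $L$, with one leaf for each selector. A leaf receives weight $\omega$ from its selector. Every other tree node receives weight $16d$ from each of its children.
\item There is one \textit{detector} for each edge of $H$. It receives weight $2/3$ from the selector of each endpoint.
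\item There is a \textit{path} $o_1,\dots,o_{M+D}$. Node $o_j$ receives weight $2$ from $o_{j-1}$, where $o_0$ is the root of the tree. For $j\leq M$, it also receives weight $2$ from the $j$th detector.
\item Every selector and every leaf receives weight $2$ from $o_{M+D}$.
\end{itemize}
This instance is strongly connected, has in-degrees at most $d$, and has size polynomial in $N$. No activation pattern gives an input in $(2/3,1]$. So the instance is non-degenerate in the sense of \cite{source}, with $\delta_{gap}\geq1/3$.

\begin{lemma}\label{lem:gadget}
The closed sets of $\mathcal G(H)$ are the set of all nodes and the sets of selectors that are independent in $H$. If $C$ is an independent set of $m\geq1$ selectors, then
$$1/m\leq(4\eps(C))^L\leq16/m.$$
\end{lemma}
\begin{proof}
An active tree node, detector, or path node eventually activates $o_{M+D}$, and then every node. Two selectors that are adjacent in $H$ activate a detector. An independent set of selectors gives inputs of at most $2/3$. This identifies the closed sets.

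Every barrier for $C$ at a level $\eps$ satisfies $x_i\geq y_i/2$ outside $C$. Hence its entries on the leaves sum to at least $m\omega/2$, and the sum over a layer of the tree is at least $8d\eps$ times the sum over the layer below. At the root this gives
$$1\geq(8d\eps)^Lm\omega/2=(4\eps)^Lm/16,$$
which is the upper bound.

For the lower bound, we build a barrier at level $\eps:=m^{-1/L}/4\leq1/4$. Put $G:=8d\eps=2(N/m)^{1/L}\geq2$. Set $x_i:=1$ on the detectors and on the selectors outside $C$, and set $x_{o_j}:=\min(1,2^{M-j})$ for $j\geq1$. Let $i$ be a tree node at height $\ell$, with leaves at height $0$. Let $m_i$ count the leaves of its subtree whose selectors lie in $C$, and set
$$\pi_i:=\omega G^\ell(m_i+d^\ell/N),\quad c_\ell:=1+2^{\ell-L},\quad x_i:=c_\ell\pi_i.$$
We have $\pi_i\leq2m\omega G^L2^{\ell-L}=2^{\ell-L}/4$ and $c_\ell\leq2$, so $x_i\leq2^{\ell-L-1}$. For $\ell\geq1$, this bound equals $c_\ell-c_{\ell-1}$, and summing over the children gives
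$$y_i=2c_{\ell-1}\pi_i\leq(2c_\ell-2x_i)\pi_i\leq x_i(2-x_i).$$

For the remaining nodes it suffices to check $y_i\leq x_i$, because $x\leq x(2-x)$ on $[0,1]$. A leaf has $y_i=\omega m_i+2\eps2^{-D}\leq\pi_i\leq x_i$. A selector has $y_i\leq2\eps\leq1$. A detector has $y_i\leq2/3+4\eps/3\leq1$. A path node $o_j$ has input at most $4\eps\leq1$ if $j\leq M$, and at most $2\eps\,2^{M-j+1}\leq2^{M-j}$ if $j>M$.
\end{proof}

We use two published hardness results. Zuckerman \cite{zuckerman} proved that for every $\theta>0$ it is NP-hard to approximate the clique number of an $N$-vertex graph within a factor $N^{1-\theta}$. By complementation, the same holds for $\alpha(H)$. Karp \cite{karp} proved that it is NP-hard to decide whether given positive integers have a subset with a given sum.

\begin{theorem}\label{thm:hard}
Let $d\geq2$ and $1\leq c<d$.
\begin{enumerate}[label=(\alph*)]
\item Computing a $c$-approximation of $\eps_c$ is NP-hard for instances with in-degrees at most $d$. This holds even for strongly connected, non-degenerate instances with unit thresholds, $\delta_{gap}\geq1/3$ and $0<\eps_c<1/2$.
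\item For every $K\geq1$, some such instance has $\eps^{(K)}>c\,\eps_c$.
\item Some instance with in-degrees at most $d$ has $\eps_c=0<\eps^{(d-2)}$. With no bound on in-degrees, it is NP-hard to decide whether $\eps_c=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
The empty set and the set of all nodes have $\eps(C)=\infty$. So Lemma~\ref{lem:gadget} shows that $\mathcal G(H)$ satisfies
\begin{equation}\label{eq:alpha}
1/\alpha(H)\leq(4\eps_c)^L\leq16/\alpha(H).
\end{equation}
Since $L\geq5$, this gives $0<\eps_c<1/2$.

(a) Given a graph with $N_0\geq1$ vertices, add vertices adjacent to all others until there are $N=d^L$, with $L\geq5$ as small as possible. The resulting graph $H$ has the same independence number, and $N\leq d^5N_0$. By \eqref{eq:alpha}, a $c$-approximation $\hat\eps$ for $\mathcal G(H)$ satisfies
$$\alpha(H)/16\leq(4\hat\eps)^{-L}\leq c^L\alpha(H).$$
This determines $\alpha(H)$ within a factor $16c^L=O(N_0^{\log_dc})$. Since $\log_dc<1$, doing so is NP-hard by \cite{zuckerman}.

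(b) Let $H$ have no edges. A seed set of size at most $K$ either activates every node or is a closed set of at most $K$ selectors. Thus $(4\eps^{(K)})^L\geq1/K$, while $(4\eps_c)^L\leq16/d^L$. It follows that $\eps^{(K)}/\eps_c\geq d\,(16K)^{-1/L}$, which exceeds $c$ for large $L$.

(c) Take positive integers $a_1,\dots,a_m$ and $B$, with $B<\sum_ja_j$. Let node $0$ have threshold $B$ and receive weight $a_j$ from each node $j\in[m]$. Let each $j\in[m]$ have threshold $1$ and receive weight $2$ from node $0$. The proper closed sets are the sets $C\subseteq[m]$ with $\sum_{j\in C}a_j\leq B$. By Proposition~\ref{prop:ties}, $\eps(C)=0$ exactly when this sum equals $B$. Deciding whether $\eps_c=0$ is therefore NP-hard by \cite{karp}. The choice $m=d$, $a_j=1$ and $B=d-1$ gives $\eps_c=0<\eps^{(d-2)}$.
\end{proof}

With unit thresholds, every level in $(0,1/2)$ is the level of a relaxation. The hardness in (a) thus concerns a loss of equivalence that takes place within the parameter range of the model.

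\section{Conclusion}\label{sec:conclusion}
A NOD relaxation reproduces all cascades of the LTM precisely when $\gamma/k\leq\eps_c^2$. This replaces the sufficient bound of \cite{source} by an exact condition that needs no non-degeneracy or connectivity assumption. When in-degrees are at most $d$, seed sets of size at most $6d$ locate the critical ratio to within a factor $d^2$. For fixed $d\geq2$ and rational data, every larger factor is achievable in polynomial time, and no smaller factor is unless $\mathrm P=\mathrm{NP}$.

The algorithm enumerates $O(n^{6d})$ seed sets, so its value is mainly theoretical. We do not know whether the exponent can be made independent of $d$, or whether undirected networks allow a smaller factor. Our results concern final cascade sets without external input. Activation times and time-varying inputs remain to be studied.

\begin{thebibliography}{99}
\bibitem{granovetter} M. Granovetter, ``Threshold models of collective behavior,'' \emph{Amer. J. Sociol.}, vol.~83, no.~6, pp.~1420--1443, 1978.
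\bibitem{watts} D. J. Watts, ``A simple model of global cascades on random networks,'' \emph{Proc. Nat. Acad. Sci. USA}, vol.~99, no.~9, pp.~5766--5771, 2002.
\bibitem{kempe} D. Kempe, J. Kleinberg, and \'E. Tardos, ``Maximizing the spread of influence through a social network,'' in \emph{Proc. 9th ACM SIGKDD}, 2003, pp.~137--146.
\bibitem{source} I. X. Belaustegui, H. Sinhmar, L.-W. Kong, A. M. Hein, and N. E. Leonard, ``A continuous-time and state-space relaxation of the linear threshold model with nonlinear opinion dynamics,'' arXiv:2603.29214, 2026.
\bibitem{bizyaeva} A. Bizyaeva, A. Franci, and N. E. Leonard, ``Nonlinear opinion dynamics with tunable sensitivity,'' \emph{IEEE Trans. Autom. Control}, vol.~68, no.~3, pp.~1415--1430, 2023.
\bibitem{zhong} Y. D. Zhong and N. E. Leonard, ``A continuous threshold model of cascade dynamics,'' in \emph{Proc. IEEE Conf. Decis. Control}, 2019, pp.~1704--1709.
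\bibitem{keener} J. P. Keener, ``Propagation and its failure in coupled systems of discrete excitable cells,'' \emph{SIAM J. Appl. Math.}, vol.~47, no.~3, pp.~556--572, 1987.
\bibitem{mackay} R. S. MacKay and J.-A. Sepulchre, ``Multistability in networks of weakly coupled bistable units,'' \emph{Physica D}, vol.~82, pp.~243--254, 1995.
\bibitem{wunderling} N. Wunderling, B. Stumpf, J. Kr\"onke, A. Staal, O. A. Tuinenburg, R. Winkelmann, and J. F. Donges, ``How motifs condition critical thresholds for tipping cascades in complex networks: Linking micro- to macro-scales,'' arXiv:2001.02169, 2020.
\bibitem{hirsch} M. W. Hirsch and H. Smith, ``Monotone dynamical systems,'' in \emph{Handbook of Differential Equations: Ordinary Differential Equations}, vol.~2. Elsevier, 2006, pp.~239--357.
\bibitem{ilyasov} Y. Il'yasov, ``On a generalized Collatz--Wielandt formula and finding saddle-node bifurcations,'' arXiv:2003.12556, 2020.
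\bibitem{morris} S. Morris, ``Contagion,'' \emph{Rev. Econ. Stud.}, vol.~67, no.~1, pp.~57--78, 2000.
\bibitem{acemoglu} D. Acemoglu, A. Ozdaglar, and E. Yildiz, ``Diffusion of innovations in social networks,'' in \emph{Proc. 50th IEEE Conf. Decis. Control and Eur. Control Conf.}, 2011, pp.~2329--2334.
\bibitem{demelo} W. de Melo and S. van Strien, \emph{One-Dimensional Dynamics}. Springer, 1993.
\bibitem{zuckerman} D. Zuckerman, ``Linear degree extractors and the inapproximability of Max Clique and Chromatic Number,'' \emph{Theory Comput.}, vol.~3, pp.~103--128, 2007.
\bibitem{karp} R. M. Karp, ``Reducibility among combinatorial problems,'' in \emph{Complexity of Computer Computations}. Plenum, 1972, pp.~85--103.
\end{thebibliography}

\end{document}
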